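\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Halve}{\textnormal{\textsc{Halve}}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}
\allowdisplaybreaks

\title{On Accelerating Empirical Risk Minimization using\\ Smoothness in the Data, Without Seeing the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider empirical risk minimization with $n$ smooth convex losses, strong convexity $\mu$, condition number $\sigma$, and gradients that are $(\eta,H)$-H\"older in $d$-dimensional data. Interpolation-based methods exploit this smoothness through the coordinates of the data, gradients at virtual data points, and interpolation weights. We show that none of these is needed. We give an algorithm that sees only the gradients of the $n$ losses and is not told $d$, $\eta$ or $H$. Up to a logarithm and a factor $(n\sigma)^{\gamma}$, for any fixed $\gamma>0$, it reaches accuracy $\eps$ with $n+\sqrt{M\sigma}$ gradients, where $M$ is $(H^2/(\mu\eps\sqrt{\sigma}))^{2d/(d+4\eta)}$ clipped to $[1,n]$. This improves on the $n+\sqrt{n\sigma}$ of accelerated variance reduction, and it is optimal up to the additive $n$ even among methods that see the data and query virtual points. The bound holds for every $\eta$ on well-spread datasets. It holds on all datasets if $\eta\le d/2$, and we prove that this threshold is sharp. The upper bounds follow from a general theorem: one black-box algorithm adapts to any unknown incoherent approximate low-rank structure in a convex finite sum.
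\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in learning, estimation and control reduce to empirical risk minimization (ERM). Given $n\ge2$ data points $x^{(1)},\dots,x^{(n)}\in[0,1]^d$ and a loss $f$, one solves
\begin{equation}\label{eq:erm}
F^\star=\min_{\theta\in\R^p}\Big[F(\theta)\triangleq\frac1n\sum_{i=1}^n f_i(\theta)\Big],\qquad f_i(\theta)\triangleq f(x^{(i)};\theta).
\end{equation}
\emph{The goal is an $\eps$-solution, a point $\hat\theta$ with $F(\hat\theta)-F^\star\le\eps$, and the cost is the number of gradients of the loss that are evaluated.}

Suppose that the losses are convex and $L_1$-smooth, that $F$ is $\mu$-strongly convex, and let $\sigma=L_1/\mu$. Accelerated variance reduction needs $\tilde O(n+\sqrt{n\sigma})$ gradients~\cite{katyusha}, which is optimal for unstructured sums~\cite{ws}. Jadbabaie, Makur and Shah~\cite{jms} observed that the sum~\eqref{eq:erm} has structure, because $\nabla_\theta f$ is usually smooth in $x$. Their method, LPI-GD, evaluates gradients on a grid of virtual data points and recovers $\nabla F$ by local polynomial interpolation. Trimbach, Nguyen and Uribe~\cite{tnu} accelerated it, and Lee, Lu and Makur~\cite{llm} allowed larger $d$ with a piecewise polynomial variant, PPI-GD.

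These methods must be handed the structure that they exploit. They need the coordinates $x^{(i)}$, the smoothness parameters, an oracle at points outside the dataset, and the interpolation weights. The experiments in~\cite{tnu} identify the weights as the main overhead and the grid size as a critical choice. Moreover, for high-dimensional observations the low-dimensional coordinates are typically latent, so there is no grid to query.

We therefore ask how much of the gain survives for a \emph{blind} method, which can only submit a pair $(i,\theta)$ and receive $\nabla f_i(\theta)$. Such a method knows nothing about a loss that it has not queried, so it cannot interpolate the unqueried gradients.

\begin{table}[t]
\centering
\caption{\textbf{Oracle complexities.} Here $V=H^2/(\mu\eps)$, and $M_\eta$ is defined in~\eqref{eq:M}. Logarithms and factors $(n\sigma)^\gamma$ are omitted. The interpolation methods are charged a grid of size $V^{d/(2\eta)}$ per iteration. The last row is for spread datasets.}
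\label{tab}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm}&\textbf{Blind}&\textbf{Oracle complexity}&$\eta=2d,\ \sigma=V=n^2$\\
\midrule
Accelerated SGD~\cite{gl}&yes&$\sqrt\sigma+V$&$n^2$\\
Katyusha~\cite{katyusha}&yes&$n+\sqrt{n\sigma}$&$n^{3/2}$\\
LPI-GD~\cite{jms}, PPI-GD~\cite{llm}&no&$\sigma V^{d/(2\eta)}$&$n^{5/2}$\\
Accelerated LPI-GD~\cite{tnu}&no&$\sqrt\sigma\,V^{d/(2\eta)}$&$n^{3/2}$\\
This paper&yes&$n+\sqrt{M_\eta\sigma}$&$n^{10/9}$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Our main result is that a blind method obtains the full benefit of smoothness in the data, for essentially the price of one pass over the dataset.} Let $\eta$ and $H$ be the H\"older exponent and constant of $x\mapsto\nabla_\theta f(x;\theta)$, and define
\begin{equation}\label{eq:M}
V\triangleq\frac{H^2}{\mu\eps},\qquad
M_\eta\triangleq\min\Big\{n,\ \max\Big\{1,\ \big(V/\sqrt\sigma\big)^{\frac{2d}{d+4\eta}}\Big\}\Big\}.
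\end{equation}
Up to a logarithm and a factor $(n\sigma)^\gamma$ with $\gamma>0$ arbitrarily small, we prove the following; see also Table~\ref{tab}.
\begin{itemize}
\item One blind algorithm minimizes any smooth convex finite sum with strongly convex average in $n+\sqrt{r\sigma}+\zeta^2/(\mu\eps)$ calls, simultaneously for all $(r,\zeta)$ such that the gradients are within $\zeta$ of an incoherent model of rank $r$ (Theorem~\ref{thm:main}). The model is never learned.
\item Under smoothness in the data, the same algorithm makes $n+\sqrt{M_\eta\sigma}$ calls (Theorem~\ref{thm:holder}). This holds for every $\eta$ on spread datasets, such as samples from a density bounded below, and on every dataset when $\eta\le d/2$.
\item The bound is optimal when $V\gtrsim n$, that is, when the guarantee of stochastic gradient descent (SGD) exceeds one pass. Access to the data and to virtual points can save at most the additive $n$. For $\eta>d/2$, no blind method attains the bound on all datasets (Theorem~\ref{thm:lower}).
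\end{itemize}

Bounds of a similar shape were known when the structure is given. Clusters and neighborhoods computed from the data are used in~\cite{hofmann,clusters}, and~\cite{clusters} replaces $n$ by the number of clusters under the square root for regularized least squares with tight clusters. For $r$ known groups with within-group variance $\zeta^2$, the method of~\cite{km} gives $\tilde O(r+\sqrt{r\sigma}+\zeta^2/(\mu\eps))$. The federated method of~\cite{fed} learns low-rank weights from gradient evaluations, under additional non-singularity and conditioning assumptions.

Our basic step, minimizing a subsample with a linear correction, comes from DANE and statistical preconditioning~\cite{dane,spag} and from minibatch proximal methods~\cite{wws,wz,stab}. Those analyses rest on similarity of Hessians, on the raw size of the gradients, or on the smoothness constant. Smoothness in the data gives no similarity of Hessians. The new ingredient is Lemma~\ref{lem:thin}, which shows that the subsample minimizer behaves as if the best low-rank control variate had been subtracted. We apply it recursively, in the spirit of recursive preconditioning for linear systems~\cite{st,ds}.

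Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:thin} and~\ref{sec:acc} develop the algorithm. Section~\ref{sec:poly} applies it to losses that are smooth in the data, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open.

\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a multi-index $s$, the symbols $|s|$, $x^s$ and $\partial^s$ have their usual meaning. The minimizer of a strongly convex $\Phi$ is $\theta_\Phi$. The dyadic cubes of level $j$ have side $2^{-j}$ and partition $[0,1]^d$, and $|Q|$ is the volume of a cube $Q$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

\begin{assumption}[Smoothness in the parameter]\label{as:1}
For every $x$, the function $f(x;\cdot)$ is convex and has an $L_1$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:2}
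The average $F$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Smoothness in the data]\label{as:3}
Let $l=\lceil\eta\rceil-1$. For every $\theta$, the map $g=\nabla_\theta f(\cdot;\theta)$ is $l$ times continuously differentiable on $[0,1]^d$, and for all $x,y$ and $|s|=l$,
\begin{align}
\|\partial^sg(x)-\partial^sg(y)\|&\le H\|x-y\|_1^{\eta-l},\label{eq:holder}\\
\|g(x)-g(y)\|&\le H.\label{eq:osc}
\end{align}
\end{assumption}

The coordinatewise condition of~\cite{jms,tnu} with constant $L_2$ implies~\eqref{eq:holder} with $H=\sqrt p\,L_2$. Our upper bounds use~\eqref{eq:osc} only for datasets that are not spread.

\subsection{Oracles and Datasets}

A \emph{blind} algorithm accesses the problem only through calls $(i,\theta)\mapsto\nabla f_i(\theta)$. An \emph{informed} algorithm knows the dataset and may call $(x,\theta)\mapsto\nabla_\theta f(x;\theta)$ at any $x\in[0,1]^d$. In the lower bounds, both oracles also return the value of the loss.

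\begin{definition}
A dataset is \emph{$\omega$-spread} if every dyadic cube $Q$ with $\omega n|Q|\ge\log(2n)$ contains at least $\omega n|Q|$ data points.
\end{definition}

Independent samples from a density that is at least $8\omega$ are $\omega$-spread with probability at least $1-(2n)^{-2}$. Indeed, at most $2n$ cubes are involved, and by the Chernoff bound each fails with probability at most $(2n)^{-3}$.

The algorithm will use smoothness in the data only through the following property.

\begin{definition}\label{def:comp}
Let $r\ge1$ and $\zeta\ge0$. Functions $\phi_1,\dots,\phi_m$ on $\R^p$ are \emph{$(r,\zeta)$-compressible} if there are a subspace $U\subseteq\R^m$ and numbers $a_i\ge0$ with $\frac1m\sum_ia_i^2\le\zeta^2$ such that:
\begin{enumerate}
\item[(C1)] $\|u\|_\infty^2\le(r/m)\|u\|^2$ for all $u\in U$;
\item[(C2)] for every $\theta$, there is an $m\times p$ matrix with all columns in $U$ whose $i$th row is within distance $a_i$ of $\nabla\phi_i(\theta)$, for all $i$.
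\end{enumerate}
\end{definition}

If $P$ is the orthogonal projection onto $U$, then (C1) says that $P_{ii}\le r/m$ for all $i$. This is the usual incoherence condition, and it implies $\dim U\le r$. Compressibility is preserved when $r$ or $\zeta$ is increased, and every family is $(m,0)$-compressible. The gradients themselves may span all of $\R^p$.

\subsection{Two Known Results}

\begin{proposition}[Katyusha, Theorem 2.1 in~\cite{katyusha}]\label{prop:kat}
Let $\Phi$ be the average of $m$ convex $L$-smooth functions plus a known $\lambda$-strongly convex quadratic, and let $A\ge2$. With a fixed number $O((m+\sqrt{mL/\lambda})\log A)$ of component gradients, one can find a random point whose expected optimality gap is at most $1/A$ times that of the starting point.
\end{proposition}

\begin{proposition}[Matrix Chernoff bound~\cite{tropp}]\label{prop:chern}
Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $X_i\preceq RI$ and $\sum_i\E X_i=aI$. Then $\sum_iX_i\succeq\frac a2I$ with probability at least $1-ke^{-a/(8R)}$.
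\end{proposition}

\section{Random Thinning}\label{sec:thin}

The algorithm repeatedly halves the gradient norm of a regularized finite sum.

\begin{definition}
Let $m,\kappa,r\ge1$ and $\nu\ge0$. A \emph{task of type $(m,\kappa,r,\nu)$} is a triple $(\Phi,z,\delta)$ with $\delta>0$, $\|\nabla\Phi(z)\|\le2\delta$, and
\begin{equation}\label{eq:task}
\Phi(\theta)=\frac1m\sum_{i=1}^m\phi_i(\theta)+\frac\lambda2\|\theta\|^2+\mathcal A(\theta).
\end{equation}
Here $\lambda>0$ is known, $\mathcal A$ is affine with known gradient, and the $\phi_i$ are convex, $\kappa\lambda$-smooth and $(r,\zeta)$-compressible with $\zeta^2=\nu\delta^2$. A \emph{solution} is a point $z^+$ with $\|\nabla\Phi(z^+)\|\le\delta$.
\end{definition}

Fix a task and a number $h\ge32$. Draw independent weights $\xi_1,\dots,\xi_m$, each equal to $0$ with probability $1-1/h$ and otherwise uniform on $(0,2h]$. Then $\E\xi_i=1$ and $\E\xi_i^2=4h/3$. The continuous law of the nonzero weights will let us integrate by parts. Define the Bregman divergences
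\[
D_i(\theta)=\phi_i(\theta)-\phi_i(z)-\ip{\nabla\phi_i(z)}{\theta-z}\ge0
\]
and the \emph{thinned objective}
\begin{equation}\label{eq:psi}
\Psi_\xi(\theta)=\Phi(z)+\ip{\nabla\Phi(z)}{\theta-z}+\frac\lambda2\|\theta-z\|^2+\frac1m\sum_i\xi_iD_i(\theta)
=\Phi(\theta)+\frac1m\sum_i(\xi_i-1)D_i(\theta).
\end{equation}
After one pass at $z$, its gradient involves only about $m/h$ components. Let $\theta_\xi$ be its minimizer. The next lemma shows that the error of $\theta_\xi$ depends on the residual $\zeta$, however much the gradients vary along $U$.

\begin{lemma}\label{lem:thin}
If $m\ge h^5r\log(2m\kappa)$, then
\[
\lambda^2\,\E\|\theta_\xi-\theta_\Phi\|^2\le\frac{12\delta^2}{h}+\frac{32h^2\zeta^2}{m}.
\]
\end{lemma}

\begin{proof}
Write $D=(D_1,\dots,D_m)$ and $\bar D=\frac1m\sum_iD_i$, and let
\[
\mathcal I=\frac1m\E\ip{\mathbf 1-\xi}{D(\theta_\xi)}=\E\big[\Phi(\theta_\xi)-\Psi_\xi(\theta_\xi)\big].
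\]
Since $\E\Psi_\xi(\theta_\xi)\le\E\Psi_\xi(\theta_\Phi)=\Phi(\theta_\Phi)$, strong convexity gives
\begin{equation}\label{eq:I}
\tfrac\lambda2\,\E\|\theta_\xi-\theta_\Phi\|^2\le\mathcal I.
\end{equation}
From $\nabla\Psi_\xi(z)=\nabla\Phi(z)$ we get $\|\theta_\xi-z\|\le2\delta/\lambda$. From $\Psi_\xi(\theta_\xi)\le\Psi_\xi(z)$ and~\eqref{eq:psi} we get $\frac1m\sum_i\xi_iD_i(\theta_\xi)\le2\delta^2/\lambda$. Hence
\begin{equation}\label{eq:Dbar}
\bar D(\theta_\xi)\le2\kappa\delta^2/\lambda\quad\text{always},\qquad \E\bar D(\theta_\xi)\le\mathcal I+2\delta^2/\lambda.
\end{equation}

\emph{Step 1: integration by parts.}
Set $\tau(0)=0$, and $\tau(t)=\int_t^{2h}(u-1)\,du$ for $t\in(0,2h]$. Then $0\le\tau\le2h^2$. The density of $\xi_j$ on $(0,2h]$ is $1/(2h^2)$, so for every Lipschitz function $\varphi$,
\begin{equation}\label{eq:stein}
\E[(\xi_j-1)\varphi(\xi_j)]=\int_0^{2h}\varphi'(t)\,\E\big[(\xi_j-1)\mathbf 1\{\xi_j>t\}\big]\,dt=\E[\tau(\xi_j)\varphi'(\xi_j)].
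\end{equation}
Let $\xi,\xi'\in[0,2h]^m$ differ only in coordinate $j$, with $\xi'_j-\xi_j=t$. Then $\nabla\Psi_{\xi'}(\theta_\xi)=\frac tm\nabla D_j(\theta_\xi)$, and strong convexity of $\Psi_{\xi'}$ yields
\begin{equation}\label{eq:mono}
\lambda\|\theta_{\xi'}-\theta_\xi\|^2\le-\tfrac tm\ip{\nabla D_j(\theta_\xi)}{\theta_{\xi'}-\theta_\xi}.
\end{equation}
Since $\|\nabla D_j(\theta_\xi)\|\le2\kappa\delta$, the map $\xi\mapsto\theta_\xi$ is Lipschitz. Its partial derivative $\dot\theta_j=\partial\theta_\xi/\partial\xi_j$ therefore exists almost surely on $\{\xi_j>0\}$, and we set $\dot\theta_j=0$ elsewhere. Applying~\eqref{eq:stein} in each coordinate, we obtain for any $C^1$ map $R=(R_1,\dots,R_m):\R^p\to\R^m$ that
\begin{equation}\label{eq:ibp}
\frac1m\E\ip{\mathbf 1-\xi}{R(\theta_\xi)}=-\frac1m\E\sum_j\tau(\xi_j)\ip{\nabla R_j(\theta_\xi)}{\dot\theta_j}.
\end{equation}
Dividing~\eqref{eq:mono} by $t^2$ and letting $t\to0$ gives $\lambda\|\dot\theta_j\|^2\le-\frac1m\ip{\nabla D_j(\theta_\xi)}{\dot\theta_j}$. Thus~\eqref{eq:ibp} with $R=D$ shows that $\mathcal I$ controls the sensitivity of the minimizer:
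\begin{equation}\label{eq:sens}
\E\sum_j\tau(\xi_j)\|\dot\theta_j\|^2\le\mathcal I/\lambda.
\end{equation}
Now let $P$ be the projection onto $U$, and split $\mathcal I=\mathcal I_\perp+\mathcal I_U$ according to $D=(I-P)D+PD$.

\emph{Step 2: the part orthogonal to $U$.}
Take $R=(I-P)D$. The matrix $I-P$ annihilates the matrices that (C2) provides at $\theta$ and at $z$. Hence $\sum_j\|\nabla R_j(\theta)\|^2\le4m\zeta^2$ for every $\theta$. By~\eqref{eq:ibp}, the Cauchy--Schwarz inequality and~\eqref{eq:sens},
\[
\mathcal I_\perp\le\frac1m\sqrt{8h^2m\zeta^2}\,\sqrt{\mathcal I/\lambda}\le\frac{\mathcal I}4+\frac{8h^2\zeta^2}{m\lambda}.
\]

\emph{Step 3: the part in $U$.}
Let $Z=\|P(\mathbf 1-\xi)\|_\infty$. Since $P$ is symmetric and $D_i\ge0$, we have $\mathcal I_U\le\E[Z\bar D(\theta_\xi)]$. The rows of $P$ satisfy $\sum_iP_{ji}^2=P_{jj}\le r/m$, so Hoeffding's inequality gives
\[
\Pr(Z>1/h)\le2m\exp\big(-m/(2h^4r)\big)\le2m(2m\kappa)^{-h/2}.
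\]
Also $Z\le2h\sqrt m$ always. By~\eqref{eq:Dbar}, the event $\{Z>1/h\}$ contributes at most
\[
8hm^{3/2}\kappa(2m\kappa)^{-h/2}\,\delta^2/\lambda\le8h2^{-h/2}\delta^2/\lambda\le\delta^2/(h\lambda)
\]
to $\E[Z\bar D(\theta_\xi)]$. Its complement contributes at most $(\mathcal I+2\delta^2/\lambda)/h$. So $\mathcal I_U\le\mathcal I/4+3\delta^2/(h\lambda)$.

Adding the two parts gives $\mathcal I\le6\delta^2/(h\lambda)+16h^2\zeta^2/(m\lambda)$, and~\eqref{eq:I} finishes the proof.
\end{proof}

To apply thinning recursively, we need the thinned objective to inherit compressibility.

\begin{lemma}\label{lem:inherit}
Let $m\ge h^5r\log(2m\kappa)$ and $m'=\lfloor16m/h\rfloor$. With probability at least $13/16$, at most $m'$ weights are nonzero and $\Psi_\xi$ has the form~\eqref{eq:task}, with the same $\lambda$ and with $m'$ components that are convex, $32\kappa\lambda$-smooth and $(96r,20\zeta)$-compressible.
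\end{lemma}

\begin{proof}
By Markov's inequality, more than $m'$ weights are nonzero with probability at most $1/16$. Otherwise, put $t_i=\xi_im'/m\le32$. Take as components the functions $t_i\phi_i$ with $\xi_i>0$, padded with zero functions to a total of $m'$. Condition (C2) holds with the numbers $t_ia_i$ and the subspace $U'=\{(t_iu_i)_{i:\xi_i>0}:u\in U\}$, padded in the same way. We have
\[
\E\frac1{m'}\sum_it_i^2a_i^2\le\frac{m'}m\cdot\frac{4h}3\,\zeta^2\le\frac{64}3\zeta^2,
\]
so this average exceeds $400\zeta^2$ with probability at most $1/16$.

For (C1), let $q_i$ be the rows of a matrix whose columns are an orthonormal basis of $U$, so that $\|q_i\|^2\le r/m$. Apply Proposition~\ref{prop:chern} to $X_i=\xi_i^2q_iq_i^{\mathrm T}$. Outside an event of probability $me^{-m/(24hr)}\le1/16$, we get $\sum_i\xi_i^2u_i^2\ge\frac{2h}3\|u\|^2$ for all $u\in U$. In that case
\[
\max_i\xi_i^2u_i^2\le\frac{4h^2r}m\|u\|^2\le\frac{6hr}m\sum_i\xi_i^2u_i^2\le\frac{96r}{m'}\sum_i\xi_i^2u_i^2 .\qedhere
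\]
\end{proof}

\section{Recursive Catalyst Acceleration}\label{sec:acc}

By Lemma~\ref{lem:thin}, thinning is accurate when $\nu\le m/h^3$. When $\nu$ is larger, we lower it with an accelerated proximal loop. We use the extragradient form of Monteiro and Svaiter~\cite{ms}, a close relative of Catalyst~\cite{catalyst}, because it tolerates inner gradient errors $\sqrt h$ times larger than the outer accuracy.

Starting from $y_0=u_0=z$, the loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
&w_t=\frac{hy_t+u_t}{h+1},\qquad \Phi_t=\Phi+\frac{(h^2-1)\lambda}2\|\cdot-w_t\|^2,\qquad \text{find }y_{t+1}\text{ with }\|\nabla\Phi_t(y_{t+1})\|\le\delta',\\
&u_{t+1}=\Big(1-\frac1h\Big)u_t+\frac1h\Big(y_{t+1}-\frac{\nabla\Phi(y_{t+1})}\lambda\Big).
\end{aligned}
\end{equation}
The analysis is a standard potential argument, which we include to track the error.

\begin{lemma}\label{lem:loop}
For any task, the iterates of~\eqref{eq:loop} satisfy
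\[
\lambda^2\max\{\|y_t-\theta_\Phi\|^2,\|u_t-\theta_\Phi\|^2\}\le8e^{-t/h}\delta^2+\delta'^2/h.
\]
\end{lemma}

\begin{proof}
Let $E_t=\Phi(y_t)-\Phi(\theta_\Phi)+\frac\lambda2\|u_t-\theta_\Phi\|^2$, so that $E_0\le4\delta^2/\lambda$. Write $\alpha=1/h$, $y=y_{t+1}$, $g=\nabla\Phi(y)$, $e=\nabla\Phi_t(y)$ and $\bar u=(1-\alpha)u_t+\alpha y$. Strong convexity of $\Phi$ and convexity of the squared norm give
\begin{align*}
\Phi(y)&\le(1-\alpha)\big[\Phi(y_t)+\ip g{y-y_t}\big]+\alpha\big[\Phi(\theta_\Phi)+\ip g{y-\theta_\Phi}-\tfrac\lambda2\|y-\theta_\Phi\|^2\big],\\
\tfrac\lambda2\|u_{t+1}-\theta_\Phi\|^2&\le(1-\alpha)\tfrac\lambda2\|u_t-\theta_\Phi\|^2+\alpha\tfrac\lambda2\|y-\theta_\Phi\|^2-\alpha\ip g{\bar u-\theta_\Phi}+\tfrac{\alpha^2}{2\lambda}\|g\|^2.
\end{align*}
Moreover, $(1-\alpha)(y-y_t)+\alpha(y-\bar u)=(1-\alpha^2)(y-w_t)=\alpha^2(e-g)/\lambda$. Adding the two inequalities, we find
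\[
E_{t+1}\le(1-\alpha)E_t+\tfrac{\alpha^2}\lambda\big(\ip ge-\tfrac12\|g\|^2\big)\le(1-\alpha)E_t+\tfrac{\alpha^2}{2\lambda}\delta'^2.
\]
Hence $2\lambda E_t\le8e^{-t/h}\delta^2+\delta'^2/h$, and the claim follows by strong convexity.
\end{proof}

Thinning and the loop~\eqref{eq:loop} both produce a point close to $\theta_\Phi$. One more proximal problem converts closeness into a small gradient, as in recursive regularization~\cite{small}. Algorithm~\ref{alg} combines the three steps. Given $\gamma\in(0,1]$, it uses a sufficiently large power of two $h=h(\gamma)$ and the constants
\[
b=h^{\gamma/4},\qquad J=4\log_2h.
\]

\begin{algorithm}[t]
\caption{Recursive Thinning}\label{alg}
\begin{algorithmic}[1]
\Procedure{Halve}{$\Phi,z,\delta;\ m,\kappa,r,\nu$}
\If{$\kappa\le h^2$ or $m\le h^5r\log(2m\kappa)$}
\State \Return the output of Katyusha started at $z$, with $A=8(\kappa+1)$\label{ln:base}
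\EndIf
\If{$\nu\le m/h^3$}
\State Draw $\xi$. If more than $m'=\lfloor16m/h\rfloor$ weights are nonzero, \Return $z$
\State $y\gets\Reduce(\Psi_\xi,z,\delta/(4b);\ m',32\kappa,96r,6400b^2\nu)$\label{ln:thin}
\Else
\State Run $hJ$ steps of~\eqref{eq:loop} with $y_{t+1}\gets\Reduce(\Phi_t,z,\sqrt h\,\delta/(4b);\ m,\kappa/h^2,r,16b^2\nu/h)$\label{ln:acc}
\State $y\gets y_{hJ}$
\EndIf
\State \Return $\Reduce(\Phi+\frac{(b-1)\lambda}2\|\cdot-y\|^2,z,\delta/4;\ m,\kappa/b,r,16\nu)$\label{ln:polish}
\EndProcedure
\Procedure{Reduce}{$\Phi,z,\delta;\ m,\kappa,r,\nu$}
\For{$j=J-1,\dots,0$}
\State Run $\Halve(\Phi,z,2^j\delta;\ m,\kappa,r,\nu)$ independently $J$ times
\State Replace $z$ by the output with the smallest $\|\nabla\Phi\|$
\EndFor
\State \Return $z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:halve}
For $h$ large enough in terms of $\gamma$, the procedure $\Halve$ solves every task of type $(m,\kappa,r,\nu)$ with probability at least $1/2$. On every input, even one that is not a task of the declared type, it makes at most $C_\gamma B$ calls, where
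\[
B=B(m,\kappa,r,\nu)\triangleq(m\kappa)^\gamma\big(m+\sqrt{r\kappa}+h^4\nu\big).
\]
\end{proposition}

\begin{proof}
For large $h$, every recursive call keeps $m,\kappa\ge1$ and divides $m\kappa$ by at least two. We may therefore assume both claims for the recursive calls.

\emph{Base case.} In line~\ref{ln:base}, the initial gap is at most $2\delta^2/\lambda$, and $\|\nabla\Phi\|^2$ is at most $2(\kappa+1)\lambda$ times the gap. So $\E\|\nabla\Phi(z^+)\|^2\le\delta^2/2$, and Markov's inequality gives success with probability at least $1/2$. In this case $\sqrt{m\kappa}\le hm+h^{5/2}\sqrt{r\kappa\log(2m\kappa)}$. By Proposition~\ref{prop:kat}, the cost is at most $C_\gamma B$ for some $C_\gamma\ge2$ that depends only on $\gamma$ and $h$.

\emph{Correctness.} Consider a call to $\Reduce$ whose components satisfy the declared smoothness and compressibility, and whose initial gradient norm is at most $2^J=h^4$ times its target. By induction, it misses the target with probability at most $J2^{-J}=Jh^{-4}$. We claim that, with probability at least $11/16$,
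\begin{equation}\label{eq:close}
\|y-\theta_\Phi\|\le\delta/(2b\lambda).
\end{equation}

Suppose first that $\nu\le m/h^3$. Lemma~\ref{lem:thin} gives $\lambda^2\E\|\theta_\xi-\theta_\Phi\|^2\le44\delta^2/h$. So $\|\theta_\xi-\theta_\Phi\|>\delta/(4b\lambda)$ has probability at most $704b^2/h\le1/16$. On the event of Lemma~\ref{lem:inherit}, the type declared in line~\ref{ln:thin} is valid, and the initial gradient norm is at most $8b$ times the target. That call then fails with conditional probability at most $1/16$. If it succeeds, $\|y-\theta_\xi\|\le\delta/(4b\lambda)$. The claim follows by a union bound.

Suppose next that $\nu>m/h^3$, and let $\delta'=\sqrt h\,\delta/(4b)$. The function $\Phi_t$ has the components of $\Phi$ and quadratic coefficient $h^2\lambda$, so the type in line~\ref{ln:acc} is valid. As long as the earlier calls have succeeded, Lemma~\ref{lem:loop} gives $\|w_t-\theta_\Phi\|\le3\delta/\lambda$. Hence $\|z-w_t\|\le5\delta/\lambda$ and $\|\nabla\Phi_t(z)\|\le5h^2\delta\le h^4\delta'$. All $hJ$ calls thus succeed with probability at least $1-J^2h^{-3}$. In that case Lemma~\ref{lem:loop} gives $\lambda^2\|y-\theta_\Phi\|^2\le8e^{-J}\delta^2+\delta^2/(16b^2)$, which implies~\eqref{eq:close}.

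Assume~\eqref{eq:close}, and let $\Phi^+$ be the objective in line~\ref{ln:polish}. Its type is valid and $\|\nabla\Phi^+(z)\|\le5b\delta$. So, with probability at least $15/16$, the output $z^+$ has $\|\nabla\Phi^+(z^+)\|\le\delta/4$, and hence $\|z^+-\theta_{\Phi^+}\|\le\delta/(4b\lambda)$. Comparing the values of $\Phi^+$ at $\theta_{\Phi^+}$ and $\theta_\Phi$ shows that $\|\theta_{\Phi^+}-y\|\le\|\theta_\Phi-y\|$. Therefore
\[
\|\nabla\Phi(z^+)\|\le\delta/4+b\lambda\|z^+-y\|\le\delta/4+\delta/4+\delta/2=\delta.
\]
The total failure probability is at most $6/16$.

\emph{Cost.} A call to $\Reduce$ whose type has value $B'$ costs at most $2C_\gamma J^2B'$, including the passes that evaluate the gradient norms. These passes also supply $\nabla\Phi(y_{t+1})$ in~\eqref{eq:loop}. For lines~\ref{ln:thin}, \ref{ln:acc} and~\ref{ln:polish}, respectively,
\begin{align*}
B(m',32\kappa,96r,6400b^2\nu)&\le6400\,b^2(512/h)^\gamma B,\\
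hJ\cdot B(m,\kappa/h^2,r,16b^2\nu/h)&=Jh^{-2\gamma}(m\kappa)^\gamma\big(hm+\sqrt{r\kappa}+16b^2h^4\nu\big)\le17Jb^2h^{-2\gamma}B,\\
B(m,\kappa/b,r,16\nu)&\le16\,b^{-\gamma}B.
\end{align*}
The middle line uses $hm<h^4\nu$, which holds in that branch. Since $b=h^{\gamma/4}$ and $J=4\log_2h$, each of the three coefficients of $B$ is at most $1/(8J^2)$ for large $h$. Forming $\Psi_\xi$ takes $m\le B$ further calls. The total is at most $B+C_\gamma B/2\le C_\gamma B$.
\end{proof}

A solution can be verified in one pass, so the unknown $r$ and $\zeta$ can be handled by doubling a budget. For a starting point $\theta_0$, let $\mathcal L\triangleq\log\big(e+\|\nabla F(\theta_0)\|^2/(\mu\eps)\big)$.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1]$ there is a blind randomized algorithm, with inputs $n,L_1,\mu,\eps,\theta_0$ only, that has the following property. Let $f_1,\dots,f_n$ be any convex $L_1$-smooth functions with $\mu$-strongly convex average. The algorithm stops almost surely, and its output is always an $\eps$-solution. For every pair $(r,\zeta)$ for which the $f_i$ are $(r,\zeta)$-compressible, its expected number of calls is at most
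\[
C_\gamma(n\sigma)^\gamma\Big(n+\sqrt{r\sigma}+\frac{\zeta^2}{\mu\eps}\Big)\mathcal L,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
The algorithm works in stages, starting from $z=\theta_0$. It computes $G=\|\nabla F(z)\|$ and stops if $G^2\le2\mu\eps$, in which case $z$ is an $\eps$-solution. Otherwise it sets $\lambda=\mu/5$, $\Phi=F+\frac\lambda2\|\cdot-z\|^2$ and $\delta=G/2$. In round $k=0,1,2,\dots$, it puts $N_k=2^k(n+\sqrt\sigma)$ and runs
\[
\Halve(\Phi,z,\delta;\ n,5\sigma,N_k^2/\sigma,N_k)
\]
twice. The first output $z^+$ with $\|\nabla\Phi(z^+)\|\le\delta$ ends the stage and replaces $z$.

Since $\Phi$ is $\frac65\mu$-strongly convex, $\|z^+-z\|\le\frac54G/\mu$. Thus $\|\nabla F(z^+)\|\le G/2+\lambda\|z^+-z\|\le\frac34G$, and there are $O(\mathcal L)$ stages.

By Proposition~\ref{prop:halve}, round $k$ costs $O_\gamma((n\sigma)^\gamma N_k)$. Let $N^*=n+\sqrt{r\sigma}+2\zeta^2/(\mu\eps)\ge N_0$. Since $\delta^2\ge\mu\eps/2$, the declared type is valid once $N_k\ge N^*$. From then on, each round ends the stage with probability at least $3/4$. As $\sum_j2^j4^{-j}<\infty$, the expected cost of a stage is $O_\gamma((n\sigma)^\gamma N^*)$. The pair $(n,0)$ is always admissible, so the algorithm stops almost surely.
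\end{proof}

\begin{remark}
Every component in the recursion is a nonnegative multiple of some $f_i$. The algorithm uses only vector operations, and its arithmetic cost is $O(p)$ times the bound on the number of calls. It inverts no matrices and computes no interpolation weights.
\end{remark}

\section{Local Polynomial Approximation}\label{sec:poly}

Local polynomials now enter, but only as a witness of compressibility. From here on, $c$ and $C$ denote positive constants that depend only on $d$, $\eta$ and, where it appears, $\omega$. They may change from line to line. Let $\bar\eta=\min\{\eta,d/2\}$.

\begin{lemma}\label{lem:poly}
Under Assumption~\ref{as:3}, for every $M\ge1$ the functions $f_1,\dots,f_n$ are $(CM\log(2n),\zeta)$-compressible, where
\begin{enumerate}
\item[(a)] $\zeta^2=CH^2M^{-2\eta/d}$ if the dataset is $\omega$-spread;
\item[(b)] $\zeta^2=CH^2M^{-2\bar\eta/d}\log(2n)$ for an arbitrary dataset.
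\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\ge0$ be the least integer with $2^{jd}\ge M$. Fix $\theta$ and let $g=\nabla_\theta f(\cdot;\theta)$. On a dyadic cube $Q$ of level $k$ with lower corner $x_Q$, Taylor's theorem and~\eqref{eq:holder} give vectors $c_s\in\R^p$ with
\begin{equation}\label{eq:taylor}
\Big\|g(x)-\sum_{|s|\le l}c_s\big(2^k(x-x_Q)\big)^s\Big\|\le CH2^{-k\eta},\qquad x\in Q.
\end{equation}

(a) Let $U$ consist of the vectors $(q(x^{(i)}))_{i\in[n]}$, where $q$ is a polynomial of degree at most $l$ on each cube of level $j$. By~\eqref{eq:taylor}, (C2) holds with $a_i=CH2^{-j\eta}$.

By equivalence of norms on polynomials, there is $j_0=j_0(d,l)$ such that any such $q$ satisfies $|q|\ge\frac12\sup|q|$ on some cube of level $j+j_0$. If $\omega n2^{-(j+j_0)d}<\log(2n)$, then $n\le CM\log(2n)$ and the claim is trivial. Otherwise that cube contains at least $cn/M$ data points. So $\|u\|^2\ge(cn/M)\|u\|_\infty^2$ on $U$, which is (C1).

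(b) Sparse cubes would violate (C1), so we pass their points to coarser cubes. Let $\beta=M\log(2n)/n$. We may assume $\beta<1$, as otherwise the claim is trivial. Put $K=\binom{l+d}d$. For $x$ in a cube $Q$ of level $k$, define the rounded feature vector
\[
w_Q(x)=\big(\lfloor n(2^k(x-x_Q))^s\rfloor\big)_{|s|\le l}\in\{0,\dots,n\}^K.
\]
By~\eqref{eq:osc}, \eqref{eq:taylor} and equivalence of norms, $\|c_s\|\le CH$ for $s\ne0$. The coordinate $s=0$ is not affected by rounding. Hence, on $Q$, the gradient $g(x)$ is within $CH(2^{-k\eta}+1/n)$ of a linear function of $w_Q(x)$.

We use a pruning rule related to the coherence-reducing reweighting of~\cite{cohen}. Given at most $n$ vectors $w_i\in\{0,\dots,n\}^K$, repeatedly delete one whose leverage $w_i^{\mathrm T}\Gamma^+w_i$ exceeds $\beta$. Here $\Gamma^+$ is the pseudoinverse of $\Gamma=\sum_iw_iw_i^{\mathrm T}$, summed over the remaining vectors. The product of the nonzero eigenvalues of $\Gamma$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore an integer between $1$ and $(Kn^3)^K$. A deletion either lowers the rank of $\Gamma$ or multiplies this product by at most $1-\beta$. So the number of deletions is at most $K(1+K\log(Kn^3)/\beta)\le Cn/M$.

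Set aside $\lceil1/\beta\rceil$ data points. For $k=j,j-1,\dots,0$ and each cube $Q$ of level $k$, prune the vectors $w_Q(x^{(i)})$ of the points of $Q$ that are neither set aside nor already in a group. The survivors form a group, to which we attach the column space of their feature matrix. At the end, the leftover and set-aside points form a last group, to which we attach the constant vectors. Let $U$ be the direct sum of these spaces. It does not depend on $\theta$, and its projection is block diagonal with diagonal entries at most $\beta$. This gives (C1) with $r=M\log(2n)$.

For $k<j$, at most $C2^{(k+1)d}n/M$ points are grouped at level $k$. The last group has at most $Cn/M$ points, with residuals $a_i=H$ by~\eqref{eq:osc}. Therefore
\[
\frac1n\sum_ia_i^2\le CH^2\Big(2^{-2j\eta}+\frac1{n^2}+\frac1M+\frac1M\sum_{k<j}2^{k(d-2\eta)}\Big)\le CH^2M^{-2\bar\eta/d}\log(2n).\qedhere
\]
\end{proof}

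\begin{theorem}\label{thm:holder}
Let Assumptions~\ref{as:1}--\ref{as:3} hold and let $\gamma\in(0,1]$. On an $\omega$-spread dataset, the algorithm of Theorem~\ref{thm:main}, run with $\gamma/2$, finds an $\eps$-solution with an expected number of calls at most
\[
C\,C_\gamma(n\sigma)^\gamma\big(n+\sqrt{M_\eta\sigma}\big)\mathcal L.
\]
On an arbitrary dataset, the same bound holds with $M_{\bar\eta}$ in place of $M_\eta$. In particular, it holds unchanged on every dataset if $\eta\le d/2$.
\end{theorem}

\begin{proof}
If $M_\eta=n$, apply Theorem~\ref{thm:main} with $(r,\zeta)=(n,0)$. Otherwise~\eqref{eq:M} gives $VM_\eta^{-2\eta/d}\le\sqrt{M_\eta\sigma}$. Apply Theorem~\ref{thm:main} with the pair from Lemma~\ref{lem:poly}(a) at $M=M_\eta$, and absorb the logarithms into $(n\sigma)^{\gamma/2}$. For an arbitrary dataset, use Lemma~\ref{lem:poly}(b) and $\bar\eta$ in the same way.
\end{proof}

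\section{Lower Bounds}\label{sec:lower}

We say that a randomized algorithm \emph{succeeds} on a dataset if it returns an $\eps$-solution with probability at least $3/4$ for every loss that satisfies Assumptions~\ref{as:1}--\ref{as:3}. The algorithm may know all the parameters and may query any $\theta\in\R^p$. We bound its maximal number of calls $N$. By truncation, the bounds also apply, up to a constant, to the expected cost of algorithms that are always correct.

\begin{theorem}\label{thm:lower}
Fix $d$, $\eta$ and $\omega\le1/8$. There are $c,C>0$ such that the following hold for $n\ge C$ and $p\ge(n\sigma)^C$.
\begin{enumerate}
\item[(a)] If $\sigma\ge n$, an informed algorithm that succeeds on any one $\omega$-spread dataset has $N\ge c\sqrt{M_\eta\sigma/\log(2n)}$.
\item[(b)] If $V\ge Cn$, a blind algorithm that succeeds on all $\omega$-spread datasets has $N>n/2$.
\item[(c)] If an integer $1\le k\le n/2$ satisfies $Cnk^2\le\sigma$ and $Cn^2k^{1+2\eta/d}\le V$, a blind algorithm that succeeds on all datasets has $N>nk/64$.
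\end{enumerate}
In the hard instances, every $f(x;\cdot)$ is $\mu$-strongly convex, and $\mathcal L=O(\log(n\sigma))$ for $\theta_0=0$.
\end{theorem}

\begin{proof}
Parts (a) and (c) adapt the smoothed maximum construction of~\cite{gn} and the random chains of~\cite{ws}. We first describe what they share.

\emph{Common construction.} Let $k\ge1$ be an integer. Draw $S$ independent uniform unit vectors in $\R^p$, and put
\[
R=5\sqrt S,\qquad \psi_0(y)=\max\{0,2(\|y\|-R)\},\qquad \rho^2=2\eps/(\mu R^2).
\]
We use the scaled variable $y=\theta/\rho$. Each function $\psi$ below is the maximum of $\psi_0$ and some affine functions that are $1$-Lipschitz and at most $\|y\|+2$. In particular, $\psi=\psi_0$ where $\|y\|\ge3R$. Its Moreau envelope
\[
\tilde\psi(y)=\min_{y'}\{\psi(y')+8k\|y'-y\|^2\}
\]
is convex, nonnegative, $2$-Lipschitz and $16k$-smooth, and $\psi-\frac1{8k}\le\tilde\psi\le\psi$. The value and gradient of $\tilde\psi$ at $y$ depend only on $\psi$ in the ball of radius $\frac1{8k}$ about $y$.

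Fix a smooth $[0,1]$-valued function with compact support in $(0,1)^d$ that equals $1$ on $[\frac14,\frac12]^d$. Let $\chi_Q$ be its rescaling to a cube $Q$. For cubes of level $j$ and vectors with $\|g_Q\|\le a$, the map $\sum_Q\chi_Q(x)g_Q$ satisfies~\eqref{eq:holder} and~\eqref{eq:osc} with constant $Ca2^{j\eta}$.

We run the algorithm against a simulated oracle whose answers involve only vectors that it has \emph{released}. Given the past, the unreleased vectors remain independent and uniform. Let $\mathcal E$ be the event that:
\begin{itemize}
\item every query or output $y$ with $\|y\|\le4R$ satisfies $|\ip vy|\le\frac1{8k}$ for all vectors $v$ that were unreleased when $y$ was chosen;
\item the point $\bar y=4\sum_vv$ satisfies $\|\bar y\|\le R$ and $|\ip v{\bar y}-4|\le1/k$ for all $v$.
\end{itemize}
We have $\E\ip vy^2=\|y\|^2/p$ for $y$ independent of $v$, and $N$, $S$ and $k$ will be polynomial in $n\sigma$. Chebyshev's inequality and a union bound therefore give $\Pr(\mathcal E)\ge7/8$.

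On $\mathcal E$, all the functions $\psi$ below vanish at $\bar y$, so that $F^\star\le\frac\mu2\rho^2R^2=\eps$. We will check that on $\mathcal E$ the simulated answers equal the true ones, so the two runs coincide. It then suffices to show that $\mathcal E$ and $F(\hat\theta)\ge3\eps$ hold together with probability greater than $1/4$.

\emph{Part (a).} Let $M=2^{jd}$ be the largest power of $2^d$ that is at most $\max\{1,\omega4^{-d}M_\eta/\log(2n)\}$. Let $k=\lfloor c_1\sqrt{\sigma/M}\rfloor$ for a small constant $c_1$. Then $k\ge1$ for $n\ge C$. Draw $S=Mk$ vectors $v_{Q,t}$, indexed by the cubes $Q$ of level $j$ and by $t\in[k]$. Define
\[
\psi_Q(y)=\max\Big\{\psi_0(y),\ \max_{t\in[k]}\big(2-\tfrac tk-\ip{v_{Q,t}}y\big)\Big\},\qquad
f(x;\theta)=\frac\mu2\|\theta\|^2+\sum_Q\frac{8\eps}{M\bar\chi_Q}\chi_Q(x)\,\tilde\psi_Q(\theta/\rho),
\]
where $\bar\chi_Q=\frac1n\sum_i\chi_Q(x^{(i)})$. If $M=1$, take $\chi_Q\equiv1$ instead of a bump. Since the dataset is spread, $\bar\chi_Q\ge\omega4^{-d}/M$. The average is $F(\theta)=\frac\mu2\|\theta\|^2+\frac{8\eps}M\sum_Q\tilde\psi_Q(\theta/\rho)$.

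The smoothness constant is at most $\mu+C\eps k/\rho^2\le\mu(1+CMk^2)\le L_1$ for small $c_1$. If $M=1$, the loss does not depend on $x$. If $M>1$, then $M\le(V/\sqrt\sigma)^{2d/(d+4\eta)}$, and the squared constant in Assumption~\ref{as:3} is at most
\[
C(\eps/\rho)^2M^{2\eta/d}\le C\mu\eps\,kM^{1+2\eta/d}\le Cc_1\mu\eps V\le H^2.
\]
So the loss is admissible.

At the $t$th query with $x\in Q$, for $t\le k$, the simulated oracle releases $v_{Q,t}$. It always answers with the unreleased affine pieces removed from $\psi_Q$. Consider such a query $y$ on $\mathcal E$. If $\|y\|\le4R$, then on the ball of radius $\frac1{8k}$ about $y$, piece $t$ exceeds every later piece by at least $\frac1k-\frac4{8k}>0$. If $\|y\|>4R$, then $\psi_0$ dominates on that ball. In both cases the answer is the true one.

If $N\le Mk/2$, then $v_{Q,k}$ is never released for at least half of the cubes. For those cubes, on $\mathcal E$, the output satisfies $\tilde\psi_Q\ge1-\frac2{8k}\ge\frac34$. Hence $F(\hat\theta)\ge3\eps$. We conclude that $N>Mk/2\ge c\sqrt{M_\eta\sigma/\log(2n)}$.

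\emph{Part (c).} Draw $S=k$ vectors $v_1,\dots,v_k$. Put $\ell_0(y)=4$ and $\ell_t(y)=\ip{v_t}y$. Take distinct cubes $Q_1,\dots,Q_k$ of the least level $j$ with $2^{jd}\ge k$, and define
\begin{align*}
\psi_t&=\max\big\{\psi_0,\ \tfrac12(\ell_{t-1}-\ell_t)-\tfrac1k\big\},\qquad t\in[k],\\
f(x;\theta)&=\frac\mu2\|\theta\|^2+4n\eps\Big[\tilde\psi_0+\sum_{t=1}^k\chi_{Q_t}(x)\,(\tilde\psi_t-\tilde\psi_0)\Big](\theta/\rho).
\end{align*}
For each $x$, the bracket is a convex combination of the envelopes. The smoothness constant is at most $\mu(1+Cnk^2)$, and the squared constant in Assumption~\ref{as:3} is at most $C\mu\eps\,n^2k^{1+2\eta/d}$. So the loss is admissible under the hypotheses of (c). Choose distinct indices $i_1,\dots,i_k$ uniformly at random. Place $x^{(i_t)}$ where $\chi_{Q_t}=1$, and place all other data points at the origin. Thus $f_{i_t}$ uses $\tilde\psi_t$, and all other losses use $\tilde\psi_0$.

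The simulated oracle works in phases. Phase $t$ ends, and $v_t$ is released, at the first query to $i_t$ after the end of phase $t-1$. A query to $i_t$ is answered with $\tilde\psi_t$ if $v_t$ is released at or before that query. All other queries are answered with $\tilde\psi_0$. A discrepancy could arise only at a query to $i_t$ while both $v_{t-1}$ and $v_t$ are unreleased. On $\mathcal E$, however, $\psi_t=\psi_0$ on the ball of radius $\frac1{8k}$ about such a query.

When phase $t$ begins, $i_t$ is uniform on at least $n/2$ indices, and the answers do not depend on it until it is queried. So the phase is completed within $n/32$ calls with probability at most $1/16$. Completing all phases within $nk/64$ calls requires at least $k/2$ such short phases, which has probability at most $1/8$ by Markov's inequality. If $v_k$ is never released and $\mathcal E$ holds, then by telescoping an output with $\|y\|\le4R$ satisfies
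\[
\sum_{t=1}^k\tilde\psi_t(y)\ge\tfrac12\big(4-\ell_k(y)\big)-1-\tfrac18\ge\tfrac34.
\]
For $\|y\|>4R$, the bound $\frac34$ follows from $\psi_t\ge\psi_0$. Hence, if $N\le nk/64$, then $\mathcal E$ and $F(\hat\theta)\ge3\eps$ hold with probability at least $3/4$.

In both (a) and (c), $F\ge0$ and $F(0)\le16\eps$. So $\|\nabla F(0)\|^2\le32L_1\eps$, which gives the bound on $\mathcal L$.

\emph{Part (b).} Draw the data independently and uniformly, so that it is $\omega$-spread with probability at least $1-(2n)^{-2}$. Let $f(x;\theta)=\frac\mu2\|\theta\|^2-\sqrt{C_1n\mu\eps}\,x_1\theta_1$ for a large constant $C_1$. This loss is admissible if $V\ge C_1n$, and $\mathcal L=O(\log n)$. An $\eps$-solution confines $\sum_ix^{(i)}_1$ to an interval of length $\sqrt{8n/C_1}$. After at most $n/2$ calls, at least $n/2$ terms of this sum are still independent and uniform given the transcript. By the central limit theorem, the interval contains the sum with probability at most $1/2$ when $C_1$ and $n$ are large. This contradicts success on all spread datasets.
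\end{proof}

Parts (a) and (b) show that Theorem~\ref{thm:holder} is optimal for $V\ge Cn$, up to the factor $(n\sigma)^\gamma$ and logarithms. (If $\sigma<n$, then $\sqrt{M_\eta\sigma}<n$ and part (b) suffices.)

Part (c) shows that the threshold $\eta=d/2$ is sharp. Let $\eta>d/2$, choose $0<a<1-d/(2\eta)$, and take $k=\lfloor n^a\rfloor$, $\sigma=Cnk^2$ and $V=Cn^2k^{1+2\eta/d}$. On worst-case datasets, a blind method then needs $\Omega(nk)=\Omega(\sqrt{n\sigma})$ calls. On the other hand, $M_\eta=O(n^{(3d+4\eta a)/(d+4\eta)})$, and this exponent is less than one. So $n+\sqrt{M_\eta\sigma}$ is smaller than the lower bound by a power of $n$.

\begin{remark}
The construction in (a) also shows that the last two terms of Theorem~\ref{thm:main} are needed. Assign its $M$ functions $\tilde\psi_Q$ to $M$ groups of indices of nearly equal size. The resulting sum is both $(2M,0)$-compressible and $(1,C\sqrt{\mu\eps Mk})$-compressible. For the first pair $\sqrt{r\sigma}$, and for the second $\zeta^2/(\mu\eps)$, is of the same order as the lower bound $Mk/2$.
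\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

Smoothness in the data can be exploited without interpolation. Uniform subsampling combined with proximal acceleration attains the optimal oracle complexity on spread datasets, up to an additive $n$ and an arbitrarily small power of $n\sigma$. Since the algorithm never reads the data, its guarantee holds for the best coordinates in which Assumption~\ref{as:3} is satisfied, including latent ones.

Three questions remain. First, the constant $C_\gamma$ from our proof is very large, so the result concerns exponents and we make no claim about practical speed. We do not know whether $(n\sigma)^\gamma$ can be replaced by a polylogarithm. Second, for $\eta>d/2$ and worst-case datasets, Theorems~\ref{thm:holder} and~\ref{thm:lower} leave a polynomial gap. Closing it may require learning which rare losses to keep in the sample. Third, the lower bounds take $p$ polynomially large, and faster methods may exist when $p$ is small.

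\begin{thebibliography}{99}
\bibitem{katyusha} Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.
\bibitem{ws} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{jms} A.~Jadbabaie, A.~Makur, and D.~Shah, ``Gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2011.02522, 2020.
\bibitem{tnu} E.~Trimbach, E.~D.~H. Nguyen, and C.~A. Uribe, ``On acceleration of gradient-based empirical risk minimization using local polynomial regression,'' arXiv:2204.07702, 2022.
\bibitem{llm} D.~Lee, W.~Lu, and A.~Makur, ``On the oracle complexity of interpolation-based gradient descent,'' arXiv:2606.19878, 2026.
\bibitem{gl} S.~Ghadimi and G.~Lan, ``Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms,'' \emph{SIAM J. Optim.}, vol.~23, 2013.
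\bibitem{hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams, ``Variance reduced stochastic gradient descent with neighbors,'' in \emph{NeurIPS}, 2015.
\bibitem{clusters} Z.~Allen-Zhu, Y.~Yuan, and K.~Sridharan, ``Exploiting the structure: Stochastic gradient methods using raw clusters,'' in \emph{NeurIPS}, 2016.
\bibitem{km} A.~Kulunchakov and J.~Mairal, ``Estimate sequences for variance-reduced stochastic composite optimization,'' in \emph{ICML}, 2019.
\bibitem{fed} A.~Jadbabaie, A.~Makur, and D.~Shah, ``Federated optimization of smooth loss functions,'' arXiv:2201.01954, 2022.
\bibitem{dane} O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.
\bibitem{spag} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' in \emph{ICML}, 2020.
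\bibitem{wws} J.~Wang, W.~Wang, and N.~Srebro, ``Memory and communication efficient distributed stochastic optimization with minibatch prox,'' in \emph{COLT}, 2017.
\bibitem{wz} J.~Wang and T.~Zhang, ``Improved optimization of finite sums with minibatch stochastic variance reduced proximal iterations,'' arXiv:1706.07001, 2017.
\bibitem{stab} ``Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization,'' arXiv:2612.46078.
\bibitem{st} D.~A. Spielman and S.-H. Teng, ``Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~35, 2014.
\bibitem{ds} M.~Derezi\'nski and A.~Sidford, ``Approaching optimality for solving dense linear systems with low-rank structure,'' arXiv:2507.11724, 2025.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
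\bibitem{ms} R.~D.~C. Monteiro and B.~F. Svaiter, ``An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,'' \emph{SIAM J. Optim.}, vol.~23, 2013.
\bibitem{catalyst} H.~Lin, J.~Mairal, and Z.~Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{small} Z.~Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{NeurIPS}, 2018.
\bibitem{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{ITCS}, 2015.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, 2015.
\end{thebibliography}

\end{document}
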